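\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\realR}{\mathbb{R}}

\title{A Storage Function for Minimax Adaptive Control\\
of a Finite Set of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Rantzer's theorem on adaptive state feedback for a
finite set of linear systems. The theorem says that if a family of
Riccati-type inequalities holds, then an explicit function solves the Bellman
inequality and a least-squares switching controller meets a prescribed
$l_2$-gain bound. The proof fixes the true plant and lets a storage function
depend on it. One dissipation inequality then yields both conclusions, without
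dynamic programming and without computing a worst-case disturbance. Only a
weakened form of the hypothesis is used. For given feedback gains, this form
splits into one condition per plant, so each plant can be certified separately
with its own gain bound.
\end{abstract}

\noindent\textbf{Keywords:} adaptive control, dissipativity

\section{Introduction}
Lyapunov functions that involve the unknown plant parameters have served
adaptive control since the 1960s, for example in \citet{parks}. Least-squares
estimation was combined with certainty equivalence in the self-tuning
regulator of \citet{astrom}, while \citet{morse} analysed supervisors that
switch between controllers by comparing prediction errors. Worst-case
performance was posed as a dynamic game in \citet{didinsky}, and
\citet{vinnicombe} obtained finite $l_2$-gain for scalar systems with an
unknown sign.

For finite sets of multivariable systems, \citet[Theorem~3]{rantzer21} gave
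matrix inequalities under which a least-squares switching controller has
$l_2$-gain at most $\gamma$. Later work has treated their numerical solution
\citep{cederberg}, their feasibility \citep{bencherki} and the regret of the
controller \citep{renganathan}. Rantzer's proof evaluates the Bellman operator
on functions indexed by pairs of models, using two optimization lemmas and
separate computations for equal and unequal indices. The gain bound is then
drawn from a theorem on minimax dynamic programming. The extension to output
feedback by \citet{kjellqvist} follows the same route. For a related problem,
\citet{rantzer26} replaces the last step by a summation, but still evaluates
the Bellman operator case by case.

This paper returns to the Lyapunov point of view. A value function may depend
only on what the controller knows, but a storage function \citep{willems} may
also depend on which plant is the true one. With that plant fixed, only one
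competing model has to be followed at a time, and a single computation covers
all indices. The controller, the matrices and the comparison with the
best-fitting model are Rantzer's, and our storage function is built from the
terms of his Bellman solution. Completion of squares and summation are standard
\citep{basar}. The contribution is the plant-by-plant argument and the weaker
condition (\ref{eqn:row}) on which it rests.

Sections~2 and~3 fix the notation and the problem. Section~4 explains the
storage function for two models and gives an example. The full theorem is
stated and proved in section~5, with no appeal to earlier results.

\section{Notation}
We write $|x|^2_P=x^\top Px$ and
$\|M\|^2_Z=\operatorname{trace}(M^\top ZM)$. The symbols $\prec$ and $\preceq$
refer to the usual order on symmetric matrices. Throughout, $\gamma>0$. If
$0\prec P\prec\gamma^2I$, we put
\[
  \widehat P:=(P^{-1}-\gamma^{-2}I)^{-1}\succ0 .
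\]

\section{Minimax Adaptive Control}
The data are models $(A_j,B_j)\in\realR^{n\times n}\times\realR^{n\times m}$
and gains $K_j\in\realR^{m\times n}$ for $j=1,\ldots,N$, together with weights
$Q\succ0$ and $R\succ0$. The plant is
\begin{align}
  x_{t+1}=A_ix_t+B_iu_t+w_t,
\label{eqn:plant}
\end{align}
where the state is measured and the index $i$ is constant but unknown. A causal
control law $\mu$ has the costs
\[
  J^i_\mu(x_0):=\sup_{w,\,T\ge0}\;\sum_{t=0}^T
  \left(|x_t|_Q^2+|u_t|_R^2-\gamma^2|w_t|^2\right),
  \qquad J_\mu:=\max_iJ^i_\mu .
\]
Thus $J^i_\mu(0)\le0$ means that plant $i$ in closed loop has $l_2$-gain at
most $\gamma$ from $w$ to $(Q^{1/2}x,R^{1/2}u)$. From now on, $\mu$ is the law
\begin{align}
  u_t=-K_{k_t}x_t,\qquad
  k_t\in\arg\min_j\sum_{\tau=0}^{t-1}|x_{\tau+1}-A_jx_\tau-B_ju_\tau|^2,
\label{eqn:control}
\end{align}
with ties broken by any rule.

Past data are kept in a symmetric matrix $Z$ of order $2n+m$. For a transition
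from $x$ to $v$ under the input $u$, define
\[
  Z^+:=Z+\begin{bmatrix}-v\\x\\u\end{bmatrix}
         \begin{bmatrix}-v\\x\\u\end{bmatrix}^\top,
  \qquad
  z_j(Z):=\gamma^2\left\|\begin{bmatrix}I&A_j&B_j\end{bmatrix}^\top\right\|^2_Z,
\]
so that
\begin{align}
  z_j(Z^+)=z_j(Z)+\gamma^2|v-A_jx-B_ju|^2.
\label{eqn:update}
\end{align}
If $Z_t$ is updated in this way along (\ref{eqn:plant}) from $Z_0=0$, then
$k_t$ minimizes $z_j(Z_t)$ over $j$. The Bellman operator is
\[
  \mathcal{F}V(x,Z):=\inf_u\sup_v\left\{|x|_Q^2+|u|_R^2+V(v,Z^+)\right\}.
\]
Finally, let $C_{jk}:=A_j-B_jK_k$. Given matrices
$0\prec P_{ij}\prec\gamma^2I$, the hypotheses will be expressed through the
quadratic forms
\begin{align}
  g_{ijk}(x):=|x|^2_Q+|K_kx|^2_R
  +\big|(C_{ik}+C_{jk})x/2\big|^2_{\widehat P_{ij}}
  -\gamma^2\big|(C_{ik}-C_{jk})x/2\big|^2 .
\label{eqn:g}
\end{align}

\section{Systems with two candidate models}
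The idea is easiest to see when the true plant has a single competitor. This
section is illustrative and is not used in the general proof.

\begin{thm}
Let $N=2$ and $0\prec P_{11}\preceq P_{12}\prec\gamma^2I$. Suppose that, for
all $x\in\realR^n$,
\[
  g_{111}(x)\le|x|^2_{P_{11}},\qquad
  \max\{g_{112}(x),g_{121}(x),g_{122}(x)\}\le|x|^2_{P_{12}} .
\]
Then the control law (\ref{eqn:control}) gives
$J^1_\mu(x_0)\le|x_0|^2_{P_{12}}$.
\label{thm:two}
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) below with $N=2$ and $i=1$.
\end{proof}

Here the storage function is
\[
  \max\left\{|x|^2_{P_{11}},\;|x|^2_{P_{12}}+(z_1-z_2)/2\right\}.
\]
Its first entry is the usual $H_\infty$ storage for a known plant. The second
is a reserve against using the wrong gain, and it shrinks as evidence against
model~2 accumulates. The wrong gain is used only when $z_2\le z_1$, and then
the full reserve $|x|^2_{P_{12}}$ is available.

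\begin{example}
Take scalar models with $A_1=0$, $A_2=2$ and $B_1=B_2=Q=R=1$, and the deadbeat
gains $K_1=0$, $K_2=2$. At $x=1$,
\[
  g_{111}=1,\quad g_{112}=5+4\widehat P_{11},\quad
  g_{121}=1+\widehat P_{12}-\gamma^2,\quad
  g_{122}=5+\widehat P_{12}-\gamma^2 .
\]
For $\gamma^2=20$, $P_{11}=1$ and $P_{12}=10$, these values are $1$, $175/19$,
$1$ and $5$. By Theorem~\ref{thm:two}, the first plant has closed-loop gain at
most $\sqrt{20}$.

With the same feedback gains, the coupled inequalities (\ref{eqn:hyp}) below
cannot certify this level. The triples $(2,2,2)$ and $(2,2,1)$ force
$P_{22}\ge5$ and $P_{12}\ge1+4\widehat P_{22}>21$. The triple $(2,1,2)$ gives
$(\gamma^2-5)(\gamma^2-P_{12})\ge P_{12}^2$, which together with
$\gamma^2>P_{12}$ requires $\gamma^2>35$.
\end{example}

\section{A dissipation inequality for the general case}
Part (a) of the next result is Theorem~3 of \citet{rantzer21}, with the
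hypothesis of the corrected arXiv version. Part (b) records what the proof
gives for a single plant.

\begin{thm}
Let $A_j,B_j,K_j$ for $j=1,\ldots,N$ be given, along with $Q\succ0$, $R\succ0$
and $\gamma>0$. Let $\mu$ be the control law (\ref{eqn:control}) and define
$g_{ijk}$ by (\ref{eqn:g}).

\smallskip\noindent
{\rm(a)} Suppose that $0\prec P_{ij}=P_{ji}\prec\gamma^2I$ for all $i,j$ and
that
\begin{align}
  g_{ijk}(x)\le|x|^2_{P_{jk}}
\label{eqn:hyp}
\end{align}
for all $x\in\realR^n$ and all triples $(i,j,k)$ other than those with
$i\ne j=k$. Then
\[
  \bar V(x,Z):=\max_{i,j}
  \left\{|x|^2_{P_{ij}}-\frac{z_i(Z)+z_j(Z)}{2}\right\}
\]
satisfies the Bellman inequality $\mathcal{F}\bar V\le\bar V$, and
$J_\mu(x_0)\le\max_{i,j}|x_0|^2_{P_{ij}}$.

\smallskip\noindent
{\rm(b)} Fix $i$. Suppose only that $0\prec P_{ij}\prec\gamma^2I$ for all $j$
and that
\begin{align}
  g_{ijk}(x)\le\max\left\{|x|^2_{P_{ij}},|x|^2_{P_{ik}}\right\}
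  \qquad\text{for all }x,j,k.
\label{eqn:row}
\end{align}
Then $J^i_\mu(x_0)\le\max_j|x_0|^2_{P_{ij}}$.
\label{thm:main}
\end{thm}

\begin{rmk}
The Bellman inequality is printed as $\bar V\le\mathcal{F}\bar V$ in
\citet{rantzer21}. This is a misprint: the direction derived and used there is
the one above. The printed direction fails for $N=n=m=1$, $A_1=B_1=K_1=0$,
$Q=R=1$ and $P_{11}=\gamma=2$, where $\bar V(x,0)=2x^2$ and
$\mathcal{F}\bar V(x,0)=x^2$.
\end{rmk}

\begin{rmk}
Condition (\ref{eqn:row}) has no excluded indices and involves only
$P_{i1},\ldots,P_{iN}$, so it does not require $P_{ij}=P_{ji}$. For given
gains, the law (\ref{eqn:control}) does not involve $\gamma$. Part (b) can
therefore be applied with a different $\gamma$ for each plant.
\end{rmk}

\begin{proof}
\emph{Part (b).} Let $r_j:=(z_i-z_j)/2$, which measures how much better model
$j$ fits the data than the true plant does. The storage function is
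\[
  S_i(x,Z):=\max_j\left\{|x|^2_{P_{ij}}+r_j(Z)\right\}.
\]
It is nonnegative because $r_i=0$. Take any $x,v,Z$, let $k$ minimize $z_k(Z)$,
and put $u:=-K_kx$ and $w:=v-A_ix-B_iu$. We claim that
\begin{align}
  |x|^2_Q+|u|^2_R+S_i(v,Z^+)\le S_i(x,Z)+\gamma^2|w|^2 .
\label{eqn:diss}
\end{align}

Given $j$, write
\[
  P:=P_{ij},\qquad a:=(C_{ik}+C_{jk})x/2,\qquad
  d:=(C_{ik}-C_{jk})x/2,\qquad e:=v-a .
\]
Models $i$ and $j$ have the prediction errors $w=e-d$ and $e+d$, so
(\ref{eqn:update}) gives $r_j(Z^+)=r_j(Z)-2\gamma^2e^\top d$. Since $a+e=v$ and
$\widehat P^{-1}+\gamma^{-2}I=P^{-1}$, expanding the squares shows that
\[
  |a|^2_{\widehat P}+\gamma^2|e|^2-|v|^2_P
  =|a-\widehat P^{-1}Pv|^2_{\widehat P}+\gamma^2|e-\gamma^{-2}Pv|^2\ge0 .
\]
Hence
\begin{align*}
  |x|^2_Q+|u|^2_R+|v|^2_P+r_j(Z^+)
  &\le g_{ijk}(x)+r_j(Z)+\gamma^2\left(|d|^2+|e|^2-2e^\top d\right)\\
  &\le\max\left\{|x|^2_{P_{ij}}+r_j(Z),\,|x|^2_{P_{ik}}+r_k(Z)\right\}
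     +\gamma^2|w|^2,
\end{align*}
where the second step uses (\ref{eqn:row}) and $r_j(Z)\le r_k(Z)$. The maximum
is at most $S_i(x,Z)$ and $j$ was arbitrary, so (\ref{eqn:diss}) holds. Summing
it along (\ref{eqn:plant})--(\ref{eqn:control}) and using $S_i\ge0$ gives
\[
  \sum_{t=0}^T\left(|x_t|_Q^2+|u_t|_R^2-\gamma^2|w_t|^2\right)
  \le S_i(x_0,0)=\max_j|x_0|^2_{P_{ij}} .
\]

\emph{Part (a).} Condition (\ref{eqn:row}) holds for every $i$. Indeed, for
$k=i$ the permitted triple $(i,j,i)$ gives
$g_{ijk}(x)\le|x|^2_{P_{ji}}=|x|^2_{P_{ij}}$, and for $k\ne i$ the permitted
triple $(j,i,k)$ gives $g_{ijk}(x)=g_{jik}(x)\le|x|^2_{P_{ik}}$. The bound on
$J_\mu$ now follows from (b).

Finally, $\bar V=\max_i(S_i-z_i)$ and the input $u$ in (\ref{eqn:diss}) does
not depend on $i$. Subtract $z_i(Z^+)=z_i(Z)+\gamma^2|w|^2$ from
(\ref{eqn:diss}) and maximize over $i$ to get
\[
  |x|^2_Q+|u|^2_R+\bar V(v,Z^+)\le\bar V(x,Z)\qquad\text{for all }v.
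\]
Thus $\mathcal{F}\bar V\le\bar V$.
\end{proof}

\section{Conclusions}
Both assertions of Rantzer's theorem come from the dissipation inequality
(\ref{eqn:diss}). Summed over time, it gives the gain bound. Shifted by $z_i$
and maximized over plants, it gives the Bellman inequality. The choice of
estimate enters only through $r_j\le r_k$, the same comparison as in the
be-the-leader argument of online learning \citep{kalai}. The conditions remain
sufficient ones, and no claim is made that the resulting gain bounds are the
smallest possible.

\end{document}
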